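\documentclass{lmcs}
\usepackage{amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\rn}[1]{\textsc{#1}}

\begin{document}

\title[Integer variables in Venn-region reasoning]
{The number of integer variables in\\ Venn-region reasoning about finite sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Satisfiability modulo theories, Finite sets, Integer programming, Lower bounds}

\begin{abstract}
We study how much integrality is needed to reason about the cardinalities of finite sets through their Venn regions. We give the arithmetic solver a real variable for every region at no cost, and ask how many set terms, or integer combinations of regions, must be required to take integer values in addition to the input terms. The answer is exponential. For $n$ sets with constraints on their pairwise intersections, at least $1.09^n$ are needed when $n$ is large. With intersections of up to $k$ sets, for a sufficiently large constant $k$, at least $2^{(1-\varepsilon)n}$ are needed, against the trivial upper bound $2^n-1$. These bounds hold for every formulation by a convex cone, whatever its size. They are witnessed by polynomial-size unsatisfiable inputs with binary numerals, and so bound the number of splits in branch-cut-and-price refutations over Venn regions. If the union of the sets has at most $K$ elements, $O(nK)$ integer terms suffice. This is optimal up to a factor $O(n)$ for $K$ between a polynomial and an exponential in $n$.
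\end{abstract}

\maketitle

\section{Introduction}

Solvers for satisfiability modulo theories (SMT) often handle one theory by passing part of the work to the solver of another. For finite sets with cardinality constraints, the set solver cuts the sets into disjoint regions, and a solver for linear integer arithmetic looks for suitable region sizes. The calculus of Bansal, Barrett, Reynolds and Tinelli~\cite{BBRT18} creates the regions lazily, as the leaves of a graph. Its expensive step is the \emph{merge}. When two equal sets have been partitioned into leaves $l_1,\dots,l_p$ and $l'_1,\dots,l'_q$, it creates the $pq$ leaves $l_i\sqcap l'_j$, each with a new integer variable.

The constraints that tie these variables to the old ones form a transportation problem, whose matrix is totally unimodular. After a single merge, therefore, the new variables could just as well be real: if the old leaves have integer sizes, a real solution can be replaced by an integer one. Real variables are much cheaper than integer ones, since they cause no branching and can be generated on demand. This suggests keeping integrality for a few well-chosen nodes and relaxing it on all the others.

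In this paper, we show that no such choice exists in the worst case. Suppose that the input constrains the sizes of the intersections of at most $k$ out of $n$ sets. The case $k=2$ is the information held by the two-set Venn diagrams from which the calculus starts. Let $\iota(n,k)$ be the least number of further integer combinations of Venn regions whose integrality guarantees that the input cardinalities are those of actual sets. We prove that, for fixed $k$ and large $n$,
\[
 \iota(n,2)\ge 1.09^n,\qquad \iota(n,3)\ge 1.2^n,\qquad
 \iota(n,k)\ge 2^{(1-H(1/k)-o(1))n}\quad(k\ge3),
\]
where $H$ is the binary entropy function (Proposition~\ref{prop:main}). The last exponent tends to $1$ as $k$ grows, so almost nothing is saved in the exponent over making every region an integer. If only Venn regions may be chosen, all but an exponentially small fraction of them are needed already for $k=2$ (Proposition~\ref{prop:regions}).

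The obstruction depends on large cardinalities. For sets with at most $K$ elements in total, the number needed is between $K/4$ and $32(n+1)K$, provided that $K$ is at least $4n^k$ and at most an exponential threshold (Proposition~\ref{prop:bounded}). Finally, we turn the lower bound into a single unsatisfiable input of polynomial size, and draw consequences for the calculus, for branch-cut-and-price, and for lattice polytopes (Section~\ref{sec:solvers}).

\subsection{Related work}

Reductions from sets to integer arithmetic through Venn regions appear in the procedures of Zarba~\cite{Zar02} and Kuncak et al.~\cite{KNR06}. Suter et al.~\cite{SSK11} use fewer regions by decomposing the input along a tree. For acyclic inputs, locally consistent integer counts can always be glued together~\cite{AK21}, which extends the observation above on a single merge. Finger and De Bona~\cite{FB17} combine column generation with branching to decide counting constraints on unary predicates.

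Kuncak and Rinard~\cite{KR07} obtain an encoding of polynomial size from the sparse solutions of Eisenbrand and Shmonin~\cite{ES06}. Their encoding has propositional variables that name the nonempty regions, so its variables are not linear functions of the region sizes. It lies outside the scope of our bounds, which concern variables that are such functions, as all the node variables of~\cite{BBRT18} are on inputs without singletons.

Replacing many integrality conditions by a few aggregated ones has been studied in integer programming by Bader et al.~\cite{BHWZ18} and by Paat et al.~\cite{PSW22}, who call the minimum the \emph{integrality number}. Our parameter is a version of theirs in which one choice must work for all right-hand sides. Hildebrand et al.~\cite{HWZ17} and Cevallos et al.~\cite{CWZ18} prove lower bounds on the number of integer variables in small mixed-integer formulations of polytopes; for the cut polytope the bound is $\Omega(n/\log n)$. These are derived from bounds on the number of inequalities, such as that of Fiorini et al.~\cite{FMP15}. That approach does not apply here, because we allow arbitrarily many inequalities. In exchange, our formulations must be homogeneous.

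The closest lower bounds that ignore the number of inequalities are based on parity: the midpoint lemma of Lubin et al.~\cite{LVZ22}, and the criterion of Bogart et al.~\cite{BOW23} for a numerical semigroup to be a projection of the integer points of a low-dimensional cone. The latter looks for many elements such that no nonempty subset has its half-sum in the semigroup. Applied to our generators, which are 0/1 vectors of length $\tau\le n^k$, it cannot give more than $O(\tau\log\tau)$, since any larger set of generators has two disjoint nonempty subsets with equal sums. We are not aware of an earlier superpolynomial bound for these semigroups.

We too use linear dependencies modulo a prime, but we must find one inside a face on which it does harm. The tool for this, Lemma~\ref{lem:span}, is a known combination of the polynomials of Frankl and Wilson~\cite{FW81} with the rank bound of Haemers~\cite{Hae79}; see also~\cite{Pee96,Alo98}. Our contribution is its connection with integrality, and the faces that make the connection work. The upper bound uses the unique-neighbor argument familiar from expander codes~\cite{SS96}.

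\subsection{Formal Preliminaries}

We fix set variables $A_1,\dots,A_n$. A \emph{term} is built from them and $\emptyset$ by union $\sqcup$, intersection $\sqcap$ and difference $\setminus$. A \emph{region} is a nonzero vector $x\in\{0,1\}^n$. It stands for the elements that belong to exactly those $A_i$ with $x_i=1$. Every term denotes a union of regions, and every union of regions is denoted by a term.

A \emph{form} is a function from regions to $\Z$. We identify a term with its indicator function, which is a form. A \emph{weighting} $z$ assigns a nonnegative real $z_x$ to each region. Its \emph{mass} is $\sum_x z_x$, and the value of a form $\varphi$ at $z$ is $\val{\varphi}{z}=\sum_x\varphi(x)z_x$. Integer weightings correspond, up to isomorphism, to interpretations of the variables as finite sets, and $\val{t}{z}$ is then the cardinality of the term $t$.

For a fixed $k\ge2$, let $\I$ be the set of intersections of between $1$ and $k$ distinct variables. We call these the \emph{input terms}. As forms they are the monomials $x_I=\prod_{i\in I}x_i$ with $1\le|I|\le k$, and $|\I|\le n^k$. The \emph{table} of $z$ is the vector $c(z)$ with entries $c_I=\val{x_I}{z}$. A vector in $\R^{\I}$ is \emph{realizable} if it is the table of an integer weighting. All asymptotic statements are for fixed $k$ and $n\to\infty$.

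\section{A Relaxed Theory of Cardinalities}

We let the sizes of regions be real and retain integrality only for the input terms and a chosen set of forms.

\begin{defi}
A weighting $z$ \emph{respects} a set $\Phi$ of forms if $\val{\varphi}{z}\in\Z$ for all $\varphi\in\Phi\cup\I$. It is \emph{spurious} if its table is not realizable. The set $\Phi$ is \emph{sufficient} if no spurious weighting respects it, and \emph{sufficient up to $K$} if no spurious weighting of mass at most $K$ respects it. We write $\iota(n,k)$ and $\iota_K(n,k)$ for the least size of a set that is sufficient and sufficient up to $K$, respectively.
\end{defi}

Thus $\Phi$ is sufficient exactly when the relaxation gives the right answer for all arithmetic constraints on the table. We do not ask that $z$ itself be integer. The set of all regions is sufficient, so $\iota(n,k)\le2^n-1$. The empty set is not, as a classical example shows (see~\cite{DL97} for its counterpart for cuts).

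\begin{exa}\label{ex:five}
Consider five sets $T_1,\dots,T_5$ of size $2$, with $T_1$ and $T_2$ disjoint and every other pair sharing one element. Give weight $1/2$ to the eight regions $u\in\{0,1\}^5$ such that $u_1+u_2=1$ and $u_3+u_4+u_5$ is even. This weighting has mass $4$ and the required table. No finite sets have that table. Each of $T_3,T_4,T_5$ would be an edge of the $4$-cycle between $T_1$ and $T_2$, and a $4$-cycle does not have three distinct, pairwise adjacent edges.
\qed
\end{exa}

The parameter $\iota$ does not depend on the use of Venn regions. A \emph{conic formulation with $D$ integer variables} is a convex cone $C\subseteq\R^{\I}\times\R^D\times\R^E$, for any $E$, such that a vector $c\in\Z^{\I}$ is realizable if and only if $(c,u,v)\in C$ for some $u\in\Z^D$ and $v\in\R^E$. Homogeneous linear and semidefinite systems of any size are special cases.

\begin{prop}\label{prop:conic}
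The least number of integer variables in a conic formulation is $\iota(n,k)$.
\end{prop}
\begin{proof}
If $\Phi$ is sufficient, the vectors $(c(z),(\val{\varphi}{z})_{\varphi\in\Phi})$, where $z$ ranges over all weightings, form a conic formulation.

Conversely, let $C$ be a conic formulation. For each region $x$, let $c^x$ be the table of the model with a single element, placed in $x$. Choose $(c^x,u^x,v^x)\in C$ with $u^x\in\Z^D$, and define forms by $\varphi_j(x)=u^x_j$ for $1\le j\le D$. If $z$ respects them, then $\sum_x z_x(c^x,u^x,v^x)$ is a point of $C$ whose first component is $c(z)$ and whose first two components are integer. Hence $c(z)$ is realizable.
\end{proof}

The simplest way to choose $\Phi$ is to relax some regions and keep the others. Example~\ref{ex:five} already shows that this gains very little.

\begin{prop}\label{prop:regions}
Let $k=2$. A sufficient set that consists of single regions omits only $O(n\,2^{79n/80})$ regions.
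\end{prop}
\begin{proof}
We use a theorem of Erd\H{o}s~\cite{Erd64}: for some constant $\gamma$, every $5$-uniform hypergraph with $v$ vertices and more than $\gamma v^{5-1/16}$ edges contains five disjoint pairs of vertices all of whose $32$ transversals are edges.

Let $Y$ be the set of omitted regions. After renaming variables, at least $|Y|/n$ of them have $x_n=1$. Split the first $5m$ coordinates into five blocks of length $m=\lfloor(n-1)/5\rfloor$. At least $|Y|/(16n)$ of these regions agree on the at most four remaining coordinates. They form a $5$-partite hypergraph on $5\cdot2^m$ vertices. If $|Y|$ exceeds a suitable multiple of $n2^{79n/80}$, the theorem gives two distinct values in each block such that all combinations lie in $Y$.

We obtain an injection $e:\{0,1\}^5\to Y$ with $e(u)_n=1$, in which every coordinate of $e(u)$ is one of $0$, $1$, $u_j$ and $1-u_j$. Moreover, each $j$ occurs in some coordinate $i_j$. Transport the weighting of Example~\ref{ex:five} along $e$. The new table consists of integer combinations of the old table and the mass $4$, and all regions outside $Y$ have weight $0$. So the new weighting respects the given set.

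Suppose that finite sets had this table. Then $A_i\subseteq A_n$ for all $i$, since $|A_i|=|A_i\cap A_n|$. Let $T_j=A_{i_j}$ if $e(u)_{i_j}=u_j$, and $T_j=A_n\setminus A_{i_j}$ otherwise. By inclusion and exclusion these sets have the table of Example~\ref{ex:five}, which is impossible.
\end{proof}

This argument says nothing about other choices of $\Phi$. Indeed, the intersections of at most six variables, which are polynomially many, exclude all the weightings that it constructs: they determine the weights of the $32$ regions $e(u)$ as integer combinations. We need spurious weightings that adapt to $\Phi$.

\section{Lower Bounds for Arbitrary Forms}

We proceed in three stages. We first describe a family of tests that all realizable tables pass. We then prove a lemma on linear dependencies modulo a prime. Finally, we use the lemma to build a weighting that respects $\Phi$ and fails one of the tests.

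The following parameters are fixed throughout. If $k=2$, let $s=1$ and $\nu=\lfloor(n-1)/2\rfloor$. If $k\ge3$, let $s=\lfloor(k-1)/2\rfloor$ and $\nu=n-1$. For a prime $p$, put
\[
 w=(s+1)p-1,\qquad r=\sum_{i<p}\binom{\nu}{i},\qquad L=\frac{1}{2r}\binom{\nu}{w}.
\]
Among the primes with $w\le\nu$, which exist for large $n$, we choose one that maximizes $L$. For $a,x\in\{0,1\}^\nu$, let
\[
 h(a,x)=\sum_{i=1}^{\nu}a_i(1-x_i).
\]
This is a nonnegative integer, and it has degree one in each of $a$ and $x$.

\subsection{Divisibility tests}

The variable $A_n$ plays the role of a universe. Let $P$ be an integer polynomial of degree at most $k$ in $x_1,\dots,x_{n-1}$. Make it multilinear, replace each nonconstant monomial $x_I$ by $c_I$, and multiply the constant term by $c_{\{n\}}$. We write $P[c]$ for the resulting linear expression. If $z$ is supported on regions with $x_n=1$, then
\begin{equation}\label{eq:lin}
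 P[c(z)]=\sum_x P(x)\,z_x .
\end{equation}

We define polynomials $Q_a$ and $G_a$ of degree at most $k$, depending on a bit vector $a$, and a positive integer $\mu$ divisible by $p$.
\begin{enumerate}
\item If $k\ge3$, then $a\in\{0,1\}^\nu$. Let $g(y)=\prod_{j=1}^{s}(jp-y)$, and write $h$ for $h(a,(x_1,\dots,x_\nu))$. We set
\[
 Q_a=h\,g(h)^2,\qquad G_a=g(h),\qquad \mu=g(0)=s!\,p^s .
\]
\item If $k=2$, then $a=(a',a'')$ with $a',a''\in\{0,1\}^\nu$. Let $x'$ and $x''$ be the first two blocks of $\nu$ coordinates of $x$, and write $h'=h(a',x')$ and $h''=h(a'',x'')$. We set
\[
 Q_a=h'h''+(h'+h''-p)^2,\qquad G_a=h',\qquad \mu=p .
\]
\end{enumerate}
In both cases $Q_a\ge0$ on 0/1 vectors. In the first case, $Q_a$ vanishes exactly when $h\in\{0,p,\dots,sp\}$. In the second, it vanishes exactly when $(h',h'')$ is $(0,p)$ or $(p,0)$. Therefore, for all 0/1 vectors $a$ and $x$,
\begin{equation}\label{eq:two}
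 Q_a(x)=0\quad\text{implies}\quad G_a(x)\in\{0,\mu\}.
\end{equation}

\begin{lem}\label{lem:test}
For no bit vector $a$ does a realizable table $c$ satisfy
\begin{equation}\label{eq:fail}
 c_{\{i\}}=c_{\{i,n\}}\ \text{ for all } i<n,\qquad Q_a[c]=0,\qquad G_a[c]\equiv\mu/p\pmod{\mu}.
\end{equation}
\end{lem}
\begin{proof}
Let $c=c(z)$ with $z$ integer. By the first condition, $z$ is supported on regions with $x_n=1$, so~\eqref{eq:lin} applies. By the second, $Q_a$ vanishes on the support of $z$. By~\eqref{eq:two}, $G_a[c]$ is then a multiple of $\mu$, contradicting the third.
\end{proof}

\subsection{Dependencies modulo a prime}

Let $X$ be the set of vectors in $\{0,1\}^\nu$ with exactly $w$ ones. For $a\in X$, let
\[
 N(a)=\{x\in X\mid x\ne a \text{ and } p \text{ divides } h(a,x)\}.
\]
Distinct $a,x\in X$ have $1\le h(a,x)\le w<(s+1)p$. Hence $h(a,x)\in\{p,2p,\dots,sp\}$ for every $x\in N(a)$.

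\begin{lem}\label{lem:span}
For every map $\Psi:X\to\F_p^D$, at most $Dr$ points $a\in X$ are such that $\Psi(a)$ is not in the linear span of $\Psi(N(a))$.
\end{lem}
\begin{proof}
For each such $a$, choose a linear functional $\lambda_a$ that is $1$ on $\Psi(a)$ and $0$ on $\Psi(N(a))$. Define $f_a:X\to\F_p$ by
\[
 f_a(x)=\lambda_a(\Psi(x))\cdot\bigl(1-h(a,x)^{p-1}\bigr).
\]
Then $f_a(a)=1$. If $x\in N(a)$, the first factor vanishes. For any other $x\ne a$, the second factor vanishes by Fermat's little theorem. So $f_a$ is the indicator function of $a$, and the functions $f_a$ are linearly independent. Each of them is a linear combination of products of a coordinate of $\Psi$ with a multilinear monomial of degree less than $p$. There are $Dr$ such products.
\end{proof}

\subsection{Spurious weightings}

A dependency modulo $p$, divided by $p$, is a weighting on which every form has an integer value. Lemma~\ref{lem:span} lets us place it among the zeros of some $Q_a$.

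\begin{prop}\label{prop:spurious}
Let $\Phi$ be a set of forms with $D=|\Phi\cup\I|<L$. There are a bit vector $a$ and a weighting $z$ respecting $\Phi$ with the following properties.
\begin{enumerate}
\item Every region in the support of $z$ has $x_n=1$ and $Q_a(x)=0$.
\item The table $c(z)$ satisfies~\eqref{eq:fail}. In particular, $z$ is spurious.
\item All weights are less than $1$, and the mass is at most $2D$.
\end{enumerate}
\end{prop}
\begin{proof}
For a region $x$, let $\Psi(x)\in\F_p^D$ list the values $\varphi(x)$ modulo $p$, for $\varphi\in\Phi\cup\I$. If $m$ is an integer weighting with $\sum_x m_x\Psi(x)=0$, then $m/p$ respects $\Phi$. Note also that a vector in the span of a subset of $\F_p^D$ is a combination of at most $D$ of its members. By assumption, $2Dr<|X|$.

\smallskip\noindent\emph{Case 1 ($k\ge3$).}
Identify each vector of $X$ with the region obtained by appending $x_n=1$. By Lemma~\ref{lem:span}, some $a\in X$ has $\Psi(a)$ in the span of $\Psi(N(a))$. So there are coefficients $m_x\in\{0,\dots,p-1\}$, at most $D$ of them nonzero, with
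\[
 \Psi(a)+\sum_{x\in N(a)}m_x\Psi(x)=0 .
\]
Let $z_a=1/p$, let $z_x=m_x/p$ for $x\in N(a)$, and give all other regions weight $0$. This weighting respects $\Phi$ and has properties (1) and (3). Since $G_a(a)=\mu$ and $G_a$ vanishes on $N(a)$, we have $G_a[c(z)]=\mu/p$. Together with (1), this gives (2).

\smallskip\noindent\emph{Case 2 ($k=2$).}
Identify $(x',x'')\in X\times X$ with the region that has these two blocks, has $x_n=1$, and is $0$ in the remaining coordinate if there is one. Apply Lemma~\ref{lem:span} to the map $\Psi(\cdot,a'')$ for each $a''\in X$, and to the map $\Psi(a',\cdot)$ for each $a'\in X$. Together these applications exclude at most $2Dr|X|<|X|^2$ pairs. For a remaining pair $a=(a',a'')$ we can write
\begin{align}
 \Psi(a',a'')&=\sum_{x'\in N(a')}\alpha_{x'}\,\Psi(x',a''), \label{eq:alpha}\\
 -\Psi(a',a'')&=\sum_{x''\in N(a'')}\beta_{x''}\,\Psi(a',x''), \label{eq:beta}
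\end{align}
with coefficients in $\{0,\dots,p-1\}$ and at most $D$ nonzero coefficients in each sum.

Give weight $\alpha_{x'}/p$ to $(x',a'')$, weight $\beta_{x''}/p$ to $(a',x'')$, and weight $0$ to all other regions. Adding~\eqref{eq:alpha} and~\eqref{eq:beta} shows that this weighting $z$ respects $\Phi$. Property (3) is immediate. Since $s=1$, regions of the first kind have $(h',h'')=(p,0)$ and those of the second kind have $(h',h'')=(0,p)$. This gives (1), and also
\[
 G_a[c(z)]=\sum_{x'\in N(a')}p\cdot\frac{\alpha_{x'}}{p}=\sum_{x'\in N(a')}\alpha_{x'} .
\]
One coordinate of $\Psi$ belongs to the input term $A_n$ and equals $1$ on all these regions. In that coordinate, \eqref{eq:alpha} reads $\sum\alpha_{x'}\equiv1\pmod p$. As $\mu=p$, this gives (2).
\end{proof}

The main bound now follows by estimating $L$.

\begin{prop}[Lower bound]\label{prop:main}
We have $\iota(n,k)\ge L-n^k$. For fixed $k$ and large $n$, the number $L-n^k$ is at least
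\[
 1.09^n \ \text{ if } k=2,\qquad 1.2^n\ \text{ if } k=3,\qquad 2^{(1-H(1/k)-o(1))n}\ \text{ if } k\ge3 .
\]
\end{prop}
\begin{proof}
The first claim follows from Proposition~\ref{prop:spurious} and $|\I|\le n^k$. Fix $\delta$ with $0<\delta<1/(s+1)$. By the prime number theorem, there are primes of size $(\delta+o(1))\nu$. Since $\delta<1/2$, the usual entropy estimates for binomial coefficients give
\[
 L\ge 2^{(H((s+1)\delta)-H(\delta)-o(1))\nu}.
\]
For $s=1$, take $\delta=1/7$, for which $H(2/7)-H(1/7)>0.271$. The first two bounds follow because $\log_2 1.09<0.271/2$ and $\log_2 1.2<0.271$. For the third, take $\delta=1/(2s+2)$. Then $H((s+1)\delta)=1$, and $H(\delta)\le H(1/k)$ because $2s+2\ge k$.
\end{proof}

\section{Sets of Bounded Size}

The spurious weightings above may have mass comparable to the number of forms. This is unavoidable: up to a factor $O(n)$, one integer variable per element is both necessary and sufficient, until $K$ reaches $L$.

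\begin{prop}[Bounded size]\label{prop:bounded}
For every integer $K\ge1$,
\[
 \min\{K/2,\,L\}-n^k\ \le\ \iota_K(n,k)\ \le\ 32(n+1)K ,
\]
and the upper bound is achieved by a set of terms. In particular, $\iota_K(n,k)\ge K/4$ whenever $4n^k\le K\le L$.
\end{prop}
\begin{proof}
If $|\Phi\cup\I|<\min\{K/2,L\}$, Proposition~\ref{prop:spurious} gives a spurious weighting of mass at most $K$ that respects $\Phi$. This proves the lower bound.

For the upper bound, choose independent, uniformly random maps $f_0,\dots,f_n$ from the regions to $\{1,\dots,32K\}$. Let $Y$ be a set of $y$ regions, where $1\le y\le2K$, and reveal the values of $f_j$ on $Y$ one at a time. Each repeats an earlier value with conditional probability at most $1/16$. If $|f_j(Y)|\le y/2$, there are at least $y/2$ repetitions, which has probability at most $2^y16^{-y/2}=2^{-y}$. There are fewer than $2^{ny}$ sets of size $y$, and $\sum_{y=1}^{2K}2^{ny}2^{-(n+1)y}<1$. So we can fix the maps in such a way that every nonempty $Y$ with $|Y|\le2K$ has $|f_j(Y)|>|Y|/2$ for some $j$.

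Let $\Phi$ consist of the fibers $f_j^{-1}(i)$. These are unions of regions, hence terms. Let $z$ respect $\Phi$ and have mass at most $K$, and let $Y$ be the set of regions of non-integer weight. A fiber that meets $Y$ has positive integer weight, so $|f_j(Y)|\le K$ for all $j$. Therefore $Y$ has no subset of size $2K$. If $Y$ is nonempty, it follows that $|f_j(Y)|>|Y|/2$ for some $j$. Some fiber of $f_j$ then contains exactly one region of $Y$, so its weight is not an integer. This is a contradiction, and hence $z$ is integer.
\end{proof}

We count only the number of these terms and make no claim about their length.

\section{Consequences}\label{sec:solvers}

\subsection{A hard input}

So far the spurious table has depended on $\Phi$. This leaves open the possibility that a solver could choose a small $\Phi$ after reading its input. We exclude it by letting the arithmetic constraints select the test.

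The input $\mathcal C_{n,k}$ has a set part and an arithmetic part. The set part names each input term and equates its cardinality with a variable $c_I$. It can be put in the flat form of~\cite{BBRT18} by copying variables. The arithmetic part has 0/1 variables for the bits of $a$ and a further variable $q$ over $\N$. It states
\[
 c_I\le2^n,\qquad c_{\{i\}}=c_{\{i,n\}},\qquad Q_a[c]=0,\qquad G_a[c]=\mu q+\mu/p ,
\]
for all input terms $x_I$ and all $i<n$. The last two equations are linear in the variables $c_I$ and the products $c_I\prod_{j\in J}a_j$ with $1\le|J|\le k$. We replace each product by a variable $v$ subject to
\[
 0\le v\le c_I,\qquad v\le2^na_j\quad(j\in J),\qquad v\ge c_I-2^n\sum_{j\in J}(1-a_j).
\]
These constraints force $v$ to equal the product. Multiplication by a constant is expressed by repeated doubling. For fixed $k$, the result is a conjunction of size polynomial in $n$, with numerals written in binary.

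\begin{prop}\label{prop:input}
The input $\mathcal C_{n,k}$ is unsatisfiable over finite sets. However, for every set $\Phi$ of fewer than $L-n^k$ forms, there is a weighting $z$ such that
\begin{enumerate}
\item $z$ respects $\Phi$;
\item $c(z)$ extends to an integer solution of the arithmetic part; and
\item every nonzero weight of $z$ is at least $1$.
\end{enumerate}
\end{prop}
\begin{proof}
Unsatisfiability is Lemma~\ref{lem:test}. Take $a$ and the weighting from Proposition~\ref{prop:spurious}, and add $1$ to each nonzero weight. The result $z$ still respects $\Phi$, and it satisfies (3). Its support is unchanged, so by~\eqref{eq:two} the value $G_a[c(z)]$ is nonnegative and has changed by a multiple of $\mu$. Thus~\eqref{eq:fail} still holds, and a suitable $q\in\N$ exists. The support has at most $2^{n-1}$ regions, each of weight less than $2$, so all entries of the table are at most $2^n$.
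\end{proof}

Exponentially large cardinalities are essential here. If the arithmetic part bounded each $|A_i|$ by $K$, the mass would be at most $nK$, and Proposition~\ref{prop:bounded} would supply $O(n^2K)$ terms that suffice.

\subsection{The calculus}

We recall what we need from~\cite{BBRT18}. A state consists of set constraints, element constraints, arithmetic constraints and a graph of terms. Each node $t$ has a variable $c_t$. The graph contributes the constraints that $c_t$ is nonnegative and is the sum of the variables of the leaves below $t$ not known to be empty, together with the sizes of $\emptyset$ and of singletons. Two rules add other arithmetic constraints. \rn{Propagate Minsize} adds $c_t\ge m$ when $t$ has $m$ members known to be distinct. \rn{Guess Lower Bound} branches on $c_t\ge m$ or $c_t<m$. The rule \rn{Arithmetic contradiction} closes a branch whose arithmetic constraints have no solution. The remaining rules, including \rn{Guess Empty Set} and the merge rules, act only on the graph and on the set and element constraints, or close a branch by a contradiction among the latter.

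We consider derivations that maintain the invariant on which the soundness of the calculus rests: in every model of the current set constraints, each node is the disjoint union of the leaves below it not known to be empty. Subject to this invariant, arbitrary further terms over $A_1,\dots,A_n$ may be added to the graph. A derivation is \emph{$\Phi$-relaxed}, for a set $\Phi$ of terms, if every application of \rn{Arithmetic contradiction} remains valid when only the variables of the input and the $c_t$ with $t\in\Phi$ are integers, the others being real. The same $\Phi$ is used on all branches.

\begin{cor}
If $\mathcal C_{n,k}$ has a $\Phi$-relaxed refutation, then $|\Phi|\ge L-n^k$.
\end{cor}
\begin{proof}
Suppose that $\Phi$ is smaller, and take $z$ from Proposition~\ref{prop:input}. Let $\mathfrak M$ be the interpretation with $\lfloor z_x\rfloor$ elements in region $x$. Let $\theta$ assign $\val{t}{z}$ to each $c_t$, and the integer solution of property (2) to the other arithmetic variables. We follow a branch on which $\mathfrak M$, extended to fresh element variables, satisfies the set and element constraints, and $\theta$ satisfies the arithmetic constraints. We disregard the constraints that equate a variable with a cardinality, which the rules use only to put nodes in the graph.

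Both conditions hold initially. The rules on sets and elements are sound without reference to arithmetic, so one of their conclusions is true in $\mathfrak M$. A bound from \rn{Propagate Minsize} is true under $\theta$, because $\val{t}{z}$ is at least the size of $t$ in $\mathfrak M$. One conclusion of \rn{Guess Lower Bound} is always true under $\theta$.

It remains to check the constraints of the graph, which contains no singletons. By the invariant, the indicator of a node equals the sum of the indicators of its leaves not known to be empty, on every region that is nonempty in $\mathfrak M$. By property (3), these regions are exactly the support of $z$. So $\theta$ satisfies the graph constraints. It also has the required integrality, and hence no rule closes the branch.
\end{proof}

\subsection{Branch-cut-and-price}

Consider the linear program with a variable $z_x\ge0$ for every region, the equations $c=c(z)$, and the arithmetic part of $\mathcal C_{n,k}$. A \emph{split} is a disjunction $\ell\le m\ \vee\ \ell\ge m+1$, where $m$ is an integer and $\ell$ is a linear expression with arbitrary integer coefficients. A \emph{branch-cut-and-price refutation} branches on splits, adds cuts that are valid on both sides of a split, and ends each branch with an infeasible linear program. This includes Gomory--Chv\'atal cuts. All columns are available, so the cost of pricing is ignored.

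\begin{cor}
Every branch-cut-and-price refutation of $\mathcal C_{n,k}$ uses at least $L-n^k$ splits. This remains true if splits on expressions without region variables, and the splits $z_x\le0\vee z_x\ge1$, are not counted.
\end{cor}
\begin{proof}
The coefficients of the region variables in a counted split define a form. Let $\Phi$ be the set of these forms. If $|\Phi|<L-n^k$, Proposition~\ref{prop:input} gives a solution of the linear program that satisfies one side of every split used, counted or not. Follow the branch that it satisfies. By induction it satisfies all cuts on that branch, so the final linear program is feasible.
\end{proof}

\subsection{Lattice polytopes}

The correlation polytope $\mathrm{COR}(n)$ is the convex hull of the vectors $(x_ix_j)_{i\le j}$ with $x\in\{0,1\}^n$. A lattice polytope $P$ has the \emph{integer decomposition property} if, for every $m\ge1$, each integer point of $mP$ is a sum of $m$ integer points of $P$. Every lattice polytope is the image of a simplex with this property. For the correlation polytope, exponential dimension cannot be avoided.

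\begin{cor}
Let $P\subseteq\R^D$ be a lattice polytope with the integer decomposition property, and let $\pi$ be an affine map with integer coefficients such that $\pi(P)=\mathrm{COR}(n)$. Then $D+1\ge\iota(n,2)$, and so $D+1\ge1.09^n$ for large $n$.
\end{cor}
\begin{proof}
The realizable tables for $k=2$ are the sums of vertices of $\mathrm{COR}(n)$, and these vertices are its only integer points. Consider the convex cone
\[
 \{(\lambda\pi(y),\,\lambda y,\,\lambda)\mid y\in P,\ \lambda\ge0\}.
\]
If $\lambda$ and $\lambda y$ are integer, the decomposition property writes $\lambda\pi(y)$ as a sum of vertices of $\mathrm{COR}(n)$. Conversely, each vertex of $\mathrm{COR}(n)$ is the image of a vertex of $P$, so every realizable table arises in this way. The cone is thus a conic formulation with $D+1$ integer variables, and Proposition~\ref{prop:conic} applies.
\end{proof}

\section{Conclusion}

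We showed that the integrality of Venn regions, which can be dropped after a single merge, cannot in general be confined to a small set of terms. Exponentially many integer variables are needed even for pairwise intersections, and even when real variables and inequalities are free. A solver that keeps few integer variables must therefore rely on the structure of its input, on a bound on the cardinalities, or on variables that are not linear in the region sizes.

Three questions remain open. For $k=2$, the base of the exponential lies between $1.09$ and $2$, and we do not know whether it is $2$. Our hard inputs have polynomially many operations in $n$, and it would be interesting to obtain the same growth with linearly many. Finally, a factor of order $n$ separates the two bounds for sets of bounded size.

\end{document}
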